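# When Does Transferability Imply Task-Relatedness? A Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of transfer learning show that linear probes succeed on a target when its features are close to a linear transformation of the features of a reference. However, they do not say whether this relation is necessary, or whether an encoder can solve the same tasks with an unrelated geometry. We answer this question for random halfspace tasks on a $d$-dimensional reference, which may have any isotropic log-concave distribution. Suppose that an arbitrary encoder with $D$-dimensional features in the unit ball attains cross-entropy loss $L$ on polynomially many such tasks, with probes of norm at most $\tau\le d^5$. Then one linear map recovers the direction of the reference features up to an average angle $\tilde O(L+(N/d^3)^{1/4})$, where $N=\max\{d,\min\{D,\tau^2\}\}$. For exactly separable tasks no norm bound is needed. The dependence on $D$ is optimal up to logarithms. In dimension $d^3$, an encoder can separate every task and still be at a constant angle from the reference under every linear map. In higher polynomial dimension this angle can approach $90^\circ$.

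## 1 Introduction

Pre-trained encoders are usually evaluated by fitting linear probes to their frozen features. Mehra, Zhang and Hamm [1] explain the performance of these probes through *task-relatedness*. They transform the class prior, the labels and the features of a reference task, and bound the target loss using the Wasserstein distance that remains. For linear probes, their feature transformation is a linear map.

This gives a sufficient condition for transfer. To know exactly when transfer succeeds, we also need the converse: *if the tasks that are linear on the reference can be solved linearly on the target, must the two sets of features be linearly related?*

For regression the answer follows from linear algebra, since the probes reproduce coordinates of the reference. Classification is harder because a label fixes only the sign of a logit. The magnitudes can vary with both the task and the example, and cross-entropy rewards making them large. Indeed, two models can have arbitrarily small cross-entropy and linearly unrelated representations [2].

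We show that the converse holds up to a threshold on the size of the encoder's output, and we locate that threshold. Our main contributions are:

- We bound task-relatedness by transferability (Theorem 1). The encoder is arbitrary and may be trained on the tasks. It is enough that its output dimension *or* its squared probe norm is below $d^3/\mathrm{polylog}\,d$.
- We give a version for the 0-1 loss with no assumption on norms or margins (Theorem 2).
- We construct encoders that match the rate $(D/d^3)^{1/4}$, and show that the converse fails from $D=d^3$ on (Theorem 3).

## 2 Related Work

**Analyses of transferability:** Tran et al. [3] bound transferability by the conditional entropy of labels when two tasks share their inputs. Mehra et al. [1] allow both inputs and labels to change. Both works derive transfer from relatedness. Multi-task guarantees such as [4] control the loss on new tasks for a restricted class of encoders, under a diversity condition.

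**Linear identifiability:** Softmax models with equal conditional distributions have linearly related representations under a rank condition [5, 6]. Closeness in KL divergence is not enough [2], whereas closeness of logits is [7]. For ridge regression, agreement on all tasks defines a distance between representations [8]. The positive results here compare real-valued outputs. We assume only that hard labels are predicted well.

**Representations learned from many tasks:** Johnston and Fusi [9] observed that networks trained on random halfspaces of latent variables encode those variables linearly. The closest theorem to ours is that of Vafidis et al. [10]. They recover the latent variables when the outputs equal the exact Bayes posteriors under nonzero observation noise, and note that their formula does not cover the noiseless limit. To our knowledge, ours is the first sharp bound for noiseless halfspace labels and arbitrary encoders. Our conclusion is linear decodability, which need not mean that the reference dominates the variance of the features [11].

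**Techniques:** We use Forster's normalization [12], the hypercontractive argument behind level-$k$ inequalities [13], and a trace Poincaré inequality of the kind proved by Huang and Tropp [14]. Applying such an inequality twice to bound a matrix-valued quadratic form follows the iterated Khintchine method of Haagerup and Pisier [15].

## 3 Analysis of task-relatedness using transferability

**Problem setting and notations:** Let $x\in\mathbb R^d$, $d\ge3$, be the reference feature of an example and $z\in\mathbb R^D$ its target feature. We draw tasks $w_1,\dots,w_n$ independently from $\mathcal N(0,I_d)$. Task $i$ has label $y_i=\operatorname{sgn}\langle w_i,x\rangle$, with $\operatorname{sgn}0=1$. The law of $z$ given $x$ is arbitrary and may depend on the tasks.

This covers two encoders applied to the same input. It also covers two unpaired domains with the same law of $(y_1,\dots,y_n)$, since these can be coupled through their labels. We write $\ell(t)=\log(1+e^{-t})$ for the cross-entropy loss and $|\cdot|$ for the Euclidean norm. An intercept can be included as a coordinate of $z$.

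**Definition 1** (Transferability). The transferability attained by probes $u_1,\dots,u_n\in\mathbb R^D$ is
$$L=\frac1n\sum_{i=1}^n\mathbb E\,\ell(y_i\langle u_i,z\rangle).$$

If $|u_i|\le\tau$, the loss is $\tau$-Lipschitz in $z$, as assumed in [1].

**Definition 2** (Linear task-relatedness). For $A\in\mathbb R^{d\times D}$ let $\Delta(A)=\mathbb E\,\angle(Az,x)$, where an angle with the zero vector is $\pi/2$. The linear task-relatedness is $\Delta=\inf_A\Delta(A)$.

Smaller values of $L$ and $\Delta$ are better. We compare directions because rescaling each example by its own positive factor changes no prediction. The map $A$ plays the role of the inverse feature transformation in [1]. It need not be invertible, since $z$ may contain irrelevant coordinates. Proofs for this section are in App. A.

### 3.1 Task-relatedness implies transfer

The forward direction is the random hyperplane identity [16].

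**Proposition 1.** *For a fresh task $w\sim\mathcal N(0,I_d)$, the probe $A^\top w$ has expected 0-1 error at most $\Delta(A)/\pi$.*

The angle also bounds the distribution mismatch of [1]. The coupling $(x,z)$ preserves all labels, so the label-preserving Wasserstein distance between the unit-normalized versions of $Az$ and $x$ is at most $\Delta(A)$.

### 3.2 Bounding task-relatedness using transferability

**Assumption 1.** The reference has finite moments, $\mathbb Ex=0$, $\mathbb Exx^\top=I$, and $\operatorname{Var}p(x)\le K\,\mathbb E|\nabla p(x)|^2$ for every polynomial $p$.

The standard Gaussian has $K=1$. Every full-dimensional log-concave distribution satisfies the assumption after whitening, with $K=O(\log d)$ [17].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold and let $n\ge d^C$. With probability at least $1-1/d$ over the tasks, every target with $|z|\le1$ and all probes with $|u_i|\le\tau\le d^5$ satisfy*
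$$\Delta\le(K\log d)^C\Big[\underbrace{L}_{\text{Transferability}}+\underbrace{(N/d^3)^{1/4}}_{\text{Size of the target}}\Big],\qquad N=\max\{d,\min\{D,\tau^2\}\}.$$

For comparison, a Gaussian reference with $z=x/|x|$ has $D=d$ and attains $L=O(\sqrt d/\tau)$. The theorem therefore allows a target almost $d^2$ times wider than the reference. If $\tau$ is below $d^{3/2}/\mathrm{polylog}\,d$, it allows any width.

The bound holds for all encoders simultaneously. Combined with Proposition 1, it shows that such an encoder, trained to a small loss on the $n$ tasks, also solves new tasks with the explicit probes $A^\top w$.

### 3.3 Removing the norm constraint

**Theorem 2.** *On the same event, the following holds for every target. Let $\mathcal I\subseteq\{1,\dots,n\}$ have size at least $n/d^2$, and suppose that probes of any norm satisfy*
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Pr(y_i\langle u_i,z\rangle\le0)\le\varepsilon.$$
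*Then, with $N=\max\{d,D\}$,*
$$\Delta\le(K\log d)^C\big[\sqrt{D\varepsilon}+(N/d^3)^{1/4}\big].$$

Thus, below the threshold, exact separability of even a $d^{-2}$ fraction of the tasks forces the target to contain an approximate linear copy of the reference, up to the scale of each example.

### 3.4 Constructing the transformation

In Theorem 1 we use
$$A=P\cdot\frac1n\sum_iw_iu_i^\top,$$
where $P$ is an orthogonal projection that removes at most $\sqrt{N/d}$ directions.

To see why this works, fix an example and expand its logit, as a function of the task $w$, in Hermite polynomials. The linear coefficient is $\frac1n\sum_iw_i\langle u_i,z\rangle$. Correct predictions make the logit change sign across the hyperplane $w\perp x$. A component of the linear coefficient orthogonal to $x$ must therefore be cancelled there by terms of higher degree. These terms have to correlate with tensors such as $x\otimes x\otimes b$ or $x^{\otimes3}$. After a few directions $b$ are removed, such tensors are spread over too many dimensions for a target with $N\ll d^3$ to correlate with them.

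## 4 Tightness Analysis

Here we show that the restrictions on the target and on the reference are both needed. Proofs are in App. B.

### 4.1 The cubic threshold is sharp

*Perfect transfer is possible without linear task-relatedness.*

**Theorem 3.** *Let $x\sim\mathcal N(0,I_d)$. There are absolute constants $c,C>0$ and targets with $|z|\le1$, on which almost every task $w$ has a probe with zero error, as follows.*

1. *For $Cd\le N\le d^3$, there is such a target with $D\le N$ and $\Delta\ge c\,(N/d^3)^{1/4}$. Moreover, for every $t\ge1$, almost every task has a probe of norm at most $t\sqrt N$ with cross-entropy at most $Ct^{-1/4}$.*
2. *For odd $r\ge3$ and $d\ge d_0(r)$, there is such a target with $D\le d^r$ and $\Delta\ge\pi/2-Cr^{-1/3}$.*

Fix $1<\kappa\le3$. By Theorems 2 and 3, for a Gaussian reference the largest $\Delta$ among targets of dimension at most $d^\kappa$ that separate all the tasks is
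$$d^{(\kappa-3)/4+o(1)}.$$
Taking $t=d^3$ shows that the dependence on $D$ in Theorem 1 is also tight. Taking $N=d^3$ and $t=e^{\sqrt{\log d}}$ shows that its threshold $\tau=d^{3/2+o(1)}$ cannot be raised.

### 4.2 Effect of the reference distribution

*For a reference collapsed onto class centers, the converse already fails at $D=d$.*

**Proposition 2.** *Let $x$ be uniform on $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$. There is a target with $D=d$ and $|z|\le1$ on which almost every task is separable with margin $1/(3\sqrt d)$, while $\Delta\ge c$ for an absolute constant $c>0$.*

This reference is isotropic, so the Poincaré inequality in Assumption 1 cannot simply be dropped.

## 5 Conclusion

We proved a converse to the linear transformation model of transfer learning. For random halfspace tasks on a log-concave reference, transferability implies linear task-relatedness until the dimension or the squared probe norm of the target reaches about $d^3$. We determined the optimal rate in the dimension below this threshold and showed that the implication fails above it.

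**Limitations.** Our results concern population losses and halfspace tasks. The exponent $C$, which governs the logarithms and the number of tasks, is large and has not been optimized. Theorem 2 is informative only when the 0-1 error is below about $1/D$. We do not know the optimal number of tasks or the optimal tolerance to 0-1 error.

# Appendix

## A Proofs for Sec. 3

### A.1 Notation

Throughout, $C$ is an absolute constant that may change from line to line, and $X\lesssim Y$ means $X\le(K\log d)^CY$. Put $\rho=(N/d^3)^{1/4}\ge d^{-1/2}$. Isotropy gives $K\ge1$. We may assume that $N\le d^3$, $K\le\sqrt d$ and $d$ exceeds an absolute constant, since otherwise both theorems follow from $\Delta\le\pi$.

For tensors and matrices, $|\cdot|$ is the Frobenius norm. For matrices, $\|\cdot\|$ is the operator norm. Brackets denote contraction, as in $\Theta[x,x,\cdot]$. We write $t_-=\max\{-t,0\}$.

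Let $\hat x=x/|x|$ and $G_0=\{d/2\le|x|^2\le2d\}$. Since $\operatorname{Var}|x|^2\le4Kd$, we have $\Pr(G_0^c)\le16K/d$.

The symbol $\widehat{\mathbb E}$ denotes the average over the $n$ tasks. We give $\mathbb R^n$ the inner product $\widehat{\mathbb E}[fg]$.

For a random vector $V$, let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\mathbb E\,V\otimes V$. Set $\|V\|_{\rm op}=\sigma_1$ and $\|V\|_*=\sum_l\sigma_l$. These are the operator and nuclear norms of the map $\theta\mapsto\langle V,\theta\rangle$ into $L^2$. The following facts need no independence.

- **(N1)** $\mathbb E|\langle V,Z\rangle|\le\|V\|_*\|Z\|_{\rm op}$. Expand in the eigenbasis for $V$ and apply Cauchy–Schwarz to each term.
- **(N2)** $\|Z\otimes U\|_{\rm op}\le\|Z\|_{\rm op}$ if $|U|\le1$. Indeed, $\langle\Theta,Z\otimes U\rangle^2\le\sum_a\langle\Theta_a,Z\rangle^2$, where the $\Theta_a$ are the slices of $\Theta$.
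- **(N3)** $\|BV\|_*\le\|B\|\|V\|_*$ for a fixed linear map $B$. If $V$ lies in a fixed $k$-dimensional subspace, then $\|V\|_*^2\le k\,\mathbb E|V|^2$.

### A.2 Tensors of the reference features

For a random matrix $F$, write $\|F\|_{(q)}=(\mathbb E\operatorname{tr}(FF^\top)^q)^{1/2q}$. The first lemma is a form of the inequality in [14].

**Lemma 1.** *Let $F(x)$ be a matrix-valued polynomial with mean zero, and let $q$ be odd. Let $F_{\rm row}$ and $F_{\rm col}$ be the block row and block column formed by $\partial_1F,\dots,\partial_dF$. Then*
$$\|F\|_{(q)}\le2q\sqrt K\max\{\|F_{\rm row}\|_{(q)},\|F_{\rm col}\|_{(q)}\}.$$
*In particular, $\mathbb E\langle x,v\rangle^{2q}\le(2q\sqrt K|v|)^{2q}$.*

*Proof.* Let $\tilde F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$ and $\Gamma=\sum_i(\partial_i\tilde F)^2$. Put $Y=\tilde F(x)-\tilde F(x')$ for an independent copy $x'$. Since $q$ is odd, $\mathbb EY^q=0$.

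In an eigenbasis of $Y$, the $(s,t)$ entry of a partial derivative of $Y^q$ is $(\partial Y)_{st}\sum_{a=0}^{q-1}\lambda_s^a\lambda_t^{q-1-a}$. Hence $|\partial(Y^q)|^2\le2q^2\operatorname{tr}(Y^{2q-2}(\partial Y)^2)$. The Poincaré inequality tensorizes to $(x,x')$, and applying it entrywise gives
$$\mathbb E\operatorname{tr}Y^{2q}\le2Kq^2\,\mathbb E\operatorname{tr}\big[Y^{2q-2}(\Gamma(x)+\Gamma(x'))\big].$$
By Hölder's inequality, $(\mathbb E\operatorname{tr}Y^{2q})^{1/q}\le4Kq^2(\mathbb E\operatorname{tr}\Gamma^q)^{1/q}$. Finally, Jensen's inequality gives $\mathbb E\operatorname{tr}Y^{2q}\ge2\|F\|_{(q)}^{2q}$, and $\mathbb E\operatorname{tr}\Gamma^q=\|F_{\rm row}\|_{(q)}^{2q}+\|F_{\rm col}\|_{(q)}^{2q}$. ∎

**Lemma 2.** *We have $1_{G_0}\hat x^{\otimes3}=Z_1+Z_2$ with $\|Z_1\|_{\rm op}\lesssim d^{-3/2}$ and $|Z_2|\lesssim d^{-1/2}$.*

*Proof.* Put $R=3\operatorname{Sym}(x\otimes I)+\mathbb Ex^{\otimes3}$, where $\operatorname{Sym}$ averages over permutations of the indices. For symmetric $\Theta$, the polynomial $p=\langle\Theta,x^{\otimes3}-R\rangle$ and its gradient $3\Theta[xx^\top-I,\cdot]$ both have mean zero. Two applications of Assumption 1 give $\mathbb Ep^2\le36K^2|\Theta|^2$. Thus $\|x^{\otimes3}-R\|_{\rm op}\le6K$.

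For symmetric $M$ we have $\operatorname{Cov}(x_i,x^\top Mx)\le2\sqrt K|M|$, so $|\mathbb Ex^{\otimes3}|\le2\sqrt{Kd}$. Hence $|R|\lesssim d$ on $G_0$. Multiply both parts by $1_{G_0}|x|^{-3}$. ∎

The next lemma defines $P$ and is the source of the exponent $1/4$.

**Lemma 3.** *Let $V$ be a random symmetric 3-tensor, with any joint law with $x$, such that $|V|\lesssim1$ and $\|V\|_*\lesssim\sqrt N$. There is a fixed orthogonal projection $P$ with $\operatorname{rank}(I-P)\le\rho^2d$ and*
$$\mathbb E\,1_{G_0}|PV[\hat x,\hat x,\cdot]|\lesssim\rho.$$

*Proof.* Assume that $V$ is not almost surely zero. Write $\mathbb E\,V\otimes V=\sum_l\sigma_l^2\,\Theta_l\otimes\Theta_l$, with $\sigma_l>0$ and orthonormal symmetric tensors $\Theta_l$. Then $V=\sum_l\xi_l\sqrt{\sigma_l}\,\Theta_l$, where
$$\mathbb E|\xi|^2=\|V\|_*\lesssim\rho^2d^{3/2},\qquad\sum_l\sigma_l^2\lesssim1.$$
The positive semidefinite matrix
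$$Q=\sum_{l,i,j}\sigma_l\,\Theta_l[e_i,e_j,\cdot]\,\Theta_l[e_i,e_j,\cdot]^\top$$
has trace $\|V\|_*$. Let $P$ remove its eigenvectors with eigenvalue above $\|V\|_*/(\rho^2d)$. There are at most $\rho^2d$ of them.

Let $M_{ij}=M_{ji}$ be the matrix whose $l$-th column is $\sqrt{\sigma_l}\,P\Theta_l[e_i,e_j,\cdot]$, and let $\mathbf M$ be the block matrix $(M_{ij})_{i,j}$. We claim that
$$\Big\|\sum_{i,j}M_{ij}M_{ij}^\top\Big\|\lesssim\sqrt d,\qquad\Big\|\sum_{i,j}M_{ij}^\top M_{ij}\Big\|\lesssim1,\qquad\|\mathbf M\|^2\lesssim\sqrt d.\tag{1}$$
The first matrix is $PQP$. The second has norm at most $\sigma_1$, because the $\Theta_l$ are orthonormal. For the third bound, identify a unit vector with a $d\times d$ matrix $Y$. Then
$$|\mathbf M^\top Y|^2=\sum_l\sigma_lp_l,\qquad p_l=\sum_j\langle\Theta_l,(YP)\otimes e_j\rangle^2.$$
Bessel's inequality gives $p_l\le1$ and $\sum_lp_l\le d$. Hence $\sum_l\sigma_lp_l\le(d\sum_l\sigma_l^2)^{1/2}\lesssim\sqrt d$.

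Now let $M(x)=\sum_{i,j}(x_ix_j-\delta_{ij})M_{ij}$. Both $M$ and its first derivatives have mean zero. Apply Lemma 1 to $M$, and then to $M_{\rm row}$ and $M_{\rm col}$, with an odd $q\in[\log d,\log d+2]$. The resulting constant matrices arrange the blocks $2M_{ij}$ in one row, in one column, or as $2\mathbf M$. Their dimensions are at most $d^5$, so their $(q)$-norms are at most $C$ times their operator norms. By (1), $\mathbb E\|M(x)\|^2\lesssim\sqrt d$.

Finally, $PV[x,x,\cdot]=M(x)\xi+PV[I,\cdot]$. Therefore
$$\mathbb E|PV[x,x,\cdot]|\lesssim d^{1/4}\cdot\rho d^{3/4}+\sqrt d\le2\rho d.$$
Divide by $|x|^2\ge d/2$ on $G_0$. ∎

### A.3 Regularity of the sampled tasks

Fix $J=200$ and $\Lambda=(\log d)^{J+1}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R$ and $h_j$ its orthonormal Hermite polynomials. Let $\mathcal D$ be the set of powers of two in $[1/d,1]$. For $\delta\in\mathcal D$ put
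$$T_\delta^\pm(t)=\frac{1\{0<\pm t\le\delta\}}{\gamma((0,\delta])}\le\frac5\delta.$$
Let $\mathcal T$ consist of these functions and $\operatorname{sgn}$. For $T\in\mathcal T$, let $\hat T_j$ be its Hermite coefficients, and set $R_T=T-\sum_{j<J}\hat T_jh_j$. We have $|\hat T_j|\le C$ for $j<J$, since for $T_\delta^\pm$ the coefficient is an average of $h_j$ over part of $[-1,1]$.

**Lemma 4.** *If $n\ge d^C$, then with probability at least $1-1/d$ the following hold.*

*(a) Every polynomial $p$ of degree at most $J+1$ with Gaussian $L^2$ norm at most 1 satisfies $\widehat{\mathbb E}p(w)^2\le4$ and $\widehat{\mathbb E}(|p(w)|-\Lambda)_+\le d^{-6}$.*

*(b) $\widehat{\mathbb E}\,T_\delta^\pm(\langle w,v\rangle)\ge1/2$ for all unit vectors $v$ and all $\delta\in\mathcal D$.*

*(c) For every $T\in\mathcal T$ and every monomial $p$ of degree at most 2, the random vector $Z=1_{G_0}\big(R_T(\langle w_i,\hat x\rangle)\,p(w_i)\big)_{i\le n}$ satisfies $\|Z\|_{\rm op}\le d^{-10}$. Here only $x$ is random.*

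*Proof.* (a) These polynomials span a space of dimension $k\le(d+1)^{J+1}$. Gaussian hypercontractivity gives $\|p\|_{L^q}\le q^{(J+1)/2}$ for $q\ge2$. With $q=4$, the empirical Gram matrix of an orthonormal basis has expected squared Frobenius distance at most $Ck^2/n$ from the identity.

With $q=(\log d)^2/4$, we get $\mathbb E(|p|-\Lambda)_+\le\Lambda2^{-(J+1)q}\le d^{-7}$. Symmetrization and contraction give
$$\mathbb E\sup_p(\widehat{\mathbb E}-\mathbb E)(|p|-\Lambda)_+\le C\sqrt{k/n}.$$
By Markov's inequality, (a) fails with probability at most $1/(3d)$ when $n\ge d^C$.

(b) Slabs have VC dimension $O(d)$. The expected uniform deviation of their empirical masses is therefore at most $C\sqrt{d/n}$. A deviation of at most $1/(10d)$ suffices, so Markov's inequality applies again.

(c) Put $\Phi(w,w')=\mathbb E_x[1_{G_0}R_T(\langle w,\hat x\rangle)R_T(\langle w',\hat x\rangle)]$. Then
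$$\|Z\|_{\rm op}^4\le\operatorname{tr}(\mathbb E_xZ\otimes Z)^2=\frac1{n^2}\sum_{i,i'}p(w_i)^2p(w_{i'})^2\,\Phi(w_i,w_{i'})^2.\tag{2}$$
Let $w,w'$ be independent, and let $x'$ be an independent copy of $x$ with corresponding event $G_0'$. Hermite orthogonality gives
$$\mathbb E\,\Phi(w,w')^2=\mathbb E\,1_{G_0\cap G_0'}\Big(\sum_{j\ge J}\hat T_j^2\langle\hat x,\hat x'\rangle^j\Big)^2\le(5d)^4\,\mathbb E\,1_{G_0\cap G_0'}\langle\hat x,\hat x'\rangle^{2J}.$$
By the scalar case of Lemma 1 with $q=J+1$, the last expectation is at most $C(K/d)^J\le Cd^{-J/2}$.

Since $\|R_T\|_{L^8(\gamma)}\le Cd$, Jensen's and Hölder's inequalities give $\mathbb E[p(w)^4p(w')^4\Phi(w,w')^2]\le Cd^4$. By Cauchy–Schwarz, each off-diagonal summand of (2) has mean at most $Cd^{4-J/4}=Cd^{-46}$. Jensen's and Hölder's inequalities also bound the mean of each diagonal summand by $Cd^4$.

For $n\ge d^{50}$, it follows that $\Pr(\|Z\|_{\rm op}>d^{-10})\le Cd^{-6}$. A union bound over the $O(d^2\log d)$ pairs $(T,p)$ finishes the proof. ∎

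This event does not involve the target. From now on, we fix tasks for which it holds. Part (a) implies that, for $p$ as in (a) and any $g\in[0,d^5]^n$,
$$\widehat{\mathbb E}[g\,|p(w)|]\le\Lambda\,\widehat{\mathbb E}g+1/d.\tag{3}$$

### A.4 From signs to a linear transformation

We call an event $G\subseteq G_0$ and a random vector $f\in\mathbb R^n$ *admissible* if the following hold.

1. Outside $G$ we have $f=0$. On $G$ we have $f=Bz/m$, where $B$ is a fixed linear map and $m=\widehat{\mathbb E}|Bz|>0$.
2. $\max_i|f_i|\le d^5$.
3. Either $f$ lies in a fixed subspace of dimension at most $N$, or $\|f\|_*\le\sqrt N$.

Thus $f$ is the vector of logits of one example, normalized to have mean absolute value 1. Let $\nu=\widehat{\mathbb E}(yf)_-\in[0,1]$ be the mass of the logits that have the wrong sign.

Let $H_r(w)=(-1)^r(r!)^{-1/2}e^{|w|^2/2}\nabla^re^{-|w|^2/2}$ be the Hermite tensor of order $r$. For symmetric $\Theta$, the polynomial $\langle H_r,\Theta\rangle$ has Gaussian $L^2$ norm $|\Theta|$. Define $f^{(r)}=\widehat{\mathbb E}[fH_r(w)]$ for $r\le J+1$. By Lemma 4(a), the map $f\mapsto f^{(r)}$ has norm at most 2. Using (3) and (N3), either case of condition 3 gives
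$$|f^{(r)}|\lesssim1,\qquad\|f^{(r)}\|_*\lesssim\sqrt N,\qquad\|f\|_*\le d^{13/2}.\tag{4}$$

On $G$, choose measurably a unit vector $b\perp\hat x$ and scalars $\lambda,\mu$ such that
$$f^{(1)}-\sqrt{3/2}\,f^{(3)}[\hat x,\hat x,\cdot]=\lambda\hat x+\mu b.\tag{5}$$
Put $\alpha_i=\langle w_i,\hat x\rangle$ and $\beta_i=\langle w_i,b\rangle$, so that $y=\operatorname{sgn}\alpha$. For $j<J$ and $k\le2$, let
$$c_{jk}=\widehat{\mathbb E}[f\,h_j(\alpha)h_k(\beta)]=\binom{j+k}{k}^{1/2}\langle f^{(j+k)},\hat x^{\otimes j}\otimes b^{\otimes k}\rangle.\tag{6}$$
By (4), $|c_{jk}|\lesssim1$. The terms of degree at least 3 in $\alpha$ are collected in
$$\eta=\sum_{k=0}^2\Big(\sum_{3\le j<J}|c_{jk}|+\sum_{T\in\mathcal T}\big|\widehat{\mathbb E}[f\,R_T(\alpha)h_k(\beta)]\big|\Big).$$
These scalars are all set to zero outside $G$.

**Lemma 5.** $\mathbb E\eta\lesssim\rho$.

*Proof.* For $j\ge3$, the tensor $\hat x^{\otimes j}\otimes b^{\otimes k}$ equals $\hat x^{\otimes3}\otimes U$ with $|U|=1$. Lemma 2, (N1), (N2) and (4) give
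$$\mathbb E|c_{jk}|\lesssim\sqrt N\,d^{-3/2}+d^{-1/2}\le2\rho.$$
Next, $h_k(\beta)$ is a combination of at most $(d+1)^2$ monomials in $w$, with coefficients bounded by $C$. By (N1), (4) and Lemma 4(c), each term containing $R_T$ has mean at most $Cd^2\cdot d^{13/2}\cdot d^{-10}=Cd^{-3/2}$. There are $O(\log d)$ such terms. ∎

Let $q_k(t)=\sum_{j\le2}c_{jk}h_j(t)$. Expanding $T=\sum_{j<J}\hat T_jh_j+R_T$ shows that, on $G$,
$$\Big|\widehat{\mathbb E}[f\,T(\alpha)h_k(\beta)]-\int Tq_k\,d\gamma\Big|\le C\eta\qquad(T\in\mathcal T,\ k\le2).\tag{7}$$
For $T=T_\delta^\pm$, the integral averages $q_k$ over points within $\delta$ of zero. Hence
$$\big|\widehat{\mathbb E}[f\,T_\delta^\pm(\alpha)h_k(\beta)]-q_k(0)\big|\lesssim\delta+\eta\qquad(\delta\in\mathcal D).\tag{8}$$

**Lemma 6.** *On $G$ we have $|\lambda|\lesssim1$, $\lambda\ge1-C(\nu+\eta)$ and $|\mu|\lesssim\sqrt\nu+\eta+d^{-1/2}$.*

*Proof.* By (5) and (6),
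$$\lambda=c_{10}-\sqrt{3/2}\,c_{30},\qquad\mu=c_{01}-c_{21}/\sqrt2=q_1(0).$$
We have $\widehat{\mathbb E}[yf]=1-2\nu$ and $\int\operatorname{sgn}\cdot\,q_0\,d\gamma=\sqrt{2/\pi}\,c_{10}$. The bounds on $\lambda$ now follow from (7), $|c_{30}|\le\eta$ and $|c_{jk}|\lesssim1$.

For $\sigma\in\{-1,1\}$, consider the nonnegative weight
$$\phi_\sigma=(1+\sigma\beta)^2=2h_0(\beta)+2\sigma h_1(\beta)+\sqrt2\,h_2(\beta),$$
and put $Q_\sigma=2q_0(0)+2\sigma q_1(0)+\sqrt2\,q_2(0)$. The Gaussian $L^2$ norm of $\phi_\sigma$ is less than 4, so (3) gives $\widehat{\mathbb E}[(yf)_-\phi_\sigma]\le4(\Lambda\nu+1/d)$. Since $y=\pm1$ on the support of $T_\delta^\pm(\alpha)$,
$$\widehat{\mathbb E}[fT_\delta^+(\alpha)\phi_\sigma]\ge-\frac{20(\Lambda\nu+1/d)}\delta,\qquad\widehat{\mathbb E}[fT_\delta^-(\alpha)\phi_\sigma]\le\frac{20(\Lambda\nu+1/d)}\delta.$$
By (8), each left side differs from $Q_\sigma$ by $\lesssim\delta+\eta$. Therefore
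$$|Q_\sigma|\lesssim\delta+\eta+(\nu+1/d)/\delta.$$
Choose $\delta\in\mathcal D$ with $\delta\le\max\{\sqrt\nu,d^{-1/2}\}<2\delta$, and use $\mu=(Q_1-Q_{-1})/4$. ∎

**Lemma 7.** *If $(G,f)$ is admissible, then $\Delta\lesssim\mathbb E\sqrt\nu+\rho+\Pr(G^c)$.*

*Proof.* Apply Lemma 3 to $V=f^{(3)}$, and define $Az=P\,\widehat{\mathbb E}[(Bz)\,w]$. On $G$ we have $Az=mPf^{(1)}$. By (5), $Pf^{(1)}=\lambda\hat x+\zeta$, where
$$\zeta=-\lambda(I-P)\hat x+\mu Pb+\sqrt{3/2}\,Pf^{(3)}[\hat x,\hat x,\cdot].$$
Isotropy gives $\mathbb E\,1_{G_0}|(I-P)\hat x|^2\le2\rho^2$. With Lemmas 3, 5 and 6, this yields $\mathbb E\,1_G|\zeta|\lesssim\mathbb E\sqrt\nu+\rho$.

If $\lambda\ge1/2$, then $\angle(Az,x)\le\pi|\zeta|/\lambda\le2\pi|\zeta|$. Otherwise $C(\nu+\eta)\ge1/2$ by Lemma 6. In both cases, $\angle(Az,x)\le C(|\zeta|+\nu+\eta)$ on $G$. Take expectations, bounding the angle by $\pi$ outside $G$. ∎

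### A.5 Final bounds

**Proof of Proposition 1.** A Gaussian hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. If either vector is zero, the predicted and true labels differ with probability at most $1/2$. Apply this to $Az$ and $x$, and average. ∎

**Proof of Theorem 1.** Let $(Bz)_i=\langle u_i,z\rangle$, $m=\widehat{\mathbb E}|Bz|$ and $G=G_0\cap\{m\ge1\}$. Let $f=Bz/m$ on $G$ and $f=0$ elsewhere.

We have $|f_i|\le\tau\le d^5$, and $f$ lies in a fixed subspace of dimension at most $D$. The map $\theta\mapsto\widehat{\mathbb E}[\theta f]$ is the composition of $\theta\mapsto\widehat{\mathbb E}[\theta u]$ and $v\mapsto1_G\langle v,z\rangle/m$. Their Hilbert–Schmidt norms are at most $\tau$ and 1, so $\|f\|_*\le\tau$. Thus $(G,f)$ is admissible.

Let $\bar\ell=\widehat{\mathbb E}\,\ell(yBz)$ be the loss of one example, so that $\mathbb E\bar\ell=L$. Since $\ell$ is decreasing and convex, $\bar\ell\ge\ell(m)$. Hence $\Pr(G^c)\le L/\ell(1)+16K/d$.

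We claim that, on $G$,
$$\sqrt\nu\lesssim\bar\ell+\eta+1/d.\tag{9}$$
This is trivial if $\bar\ell>1/20$. Otherwise choose $\delta\in\mathcal D$ between $\max\{10\bar\ell,1/d\}$ and twice that number. Using $\ell(t)\ge\log2-t/2$ and Lemma 4(b),
$$\frac12\ge\frac{5\bar\ell}\delta\ge\widehat{\mathbb E}\big[(T_\delta^++T_\delta^-)(\alpha)\,\ell(myf)\big]\ge\log2-\frac m2\,\widehat{\mathbb E}\big[(T_\delta^+-T_\delta^-)(\alpha)\,f\big].$$
By (8) with $k=0$, the last average is $\lesssim\delta+\eta$. Since $\log2>1/2$, we get $1/m\lesssim\delta+\eta$. Also $\ell(t)\ge t_-$, so
$$\nu\le\bar\ell/m\lesssim\bar\ell\,(\bar\ell+\eta+1/d).$$
This proves (9). By Lemma 5, $\mathbb E\sqrt\nu\lesssim L+\rho$, and Lemma 7 completes the proof. ∎

**Proof of Theorem 2.** Ties count as errors, so the error is upper semicontinuous in the probes. At the cost of an arbitrarily small increase in $\varepsilon$, we may perturb them so that any $D$ of the $u_i$, $i\in\mathcal I$, are linearly independent. Note that $|\mathcal I|\ge d^3\ge D$. Forster's theorem [12] states that for such vectors there is an invertible matrix $U$ with
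$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{(Uu_i)(Uu_i)^\top}{|Uu_i|^2}=\frac{I_D}D.$$
Let $(Bz)_i=\langle u_i,z\rangle/|Uu_i|$ for $i\in\mathcal I$, and $(Bz)_i=0$ otherwise. With $z'=U^{-\top}z$, we have
$$|(Bz)_i|\le|z'|,\qquad\sum_i(Bz)_i^2=|\mathcal I|\,|z'|^2/D.$$
Hence $m=\widehat{\mathbb E}|Bz|\ge|\mathcal I|\,|z'|/(nD)$.

Take $G=G_0\cap\{z\ne0\}$, with $f=Bz/m$ on $G$ and $f=0$ elsewhere. Then $|f_i|\le nD/|\mathcal I|\le d^5$, so $(G,f)$ is admissible. The same bound shows that $\nu$ is at most $D$ times the fraction of tasks in $\mathcal I$ on which the example is misclassified. Thus $\mathbb E\sqrt\nu\le\sqrt{D\varepsilon}$. Finally, $\Pr(z=0)\le\min\{\varepsilon,1\}\le\sqrt{D\varepsilon}$. Apply Lemma 7. ∎

## B Proofs for Sec. 4

### B.1 The cubic threshold (Theorem 3)

**Construction.** Fix an odd $r\ge3$, an integer $3\le s\le d$ and $a\in(0,1)$. Put $\bar a=\sqrt{1-a^2}$. Identify $\mathbb R^s$ with the first $s$ coordinates of $\mathbb R^d$, and let the subscript $S$ denote projection onto them.

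Let $v,g\in\mathbb R^s$ and $x^\circ\in(\mathbb R^s)^\perp$ be independent standard Gaussians, and set
$$x=av+\bar ag+x^\circ,\qquad z=\frac{\operatorname{Sym}(x\otimes v^{\otimes(r-1)})}{|x|\,|v|^{r-1}}.$$
Then $x\sim\mathcal N(0,I_d)$ and $|z|\le1$. The target lies in $\mathcal E=\operatorname{Sym}(\mathbb R^d\otimes(\mathbb R^s)^{\otimes(r-1)})$, whose dimension is at most $ds^{r-1}$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$.

**The tasks are separable.** The logit $\langle\Pi w^{\otimes r},z\rangle$ is a positive multiple of $\langle w,x\rangle\langle w,v\rangle^{r-1}$. Since $r-1$ is even, it has the correct sign almost surely whenever $w_S\ne0$.

For $r=3$, we have $|\Pi w^{\otimes3}|^2\le3|w|^2|w_S|^4$, because the terms with two or more factors orthogonal to $\mathbb R^s$ are orthogonal to $\mathcal E$. The probe
$$u=ts\sqrt d\;\frac{\Pi w^{\otimes3}}{\sqrt3\,|w||w_S|^2}$$
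therefore has norm at most $ts\sqrt d$, and
$$y\langle u,z\rangle=\frac t{\sqrt3}\Big(\sqrt d\,|\cos\angle(w,x)|\Big)\Big(\sqrt s\,|\cos\angle(w_S,v)|\Big)^2.$$
Each quantity in parentheses exceeds $t^{-1/4}$ except with probability $Ct^{-1/4}$. The loss is thus at most $Ct^{-1/4}+\ell(t^{1/4}/\sqrt3)\le Ct^{-1/4}$.

**A constraint on every linear map.** Fix $A$, and let $F=A\operatorname{Sym}(x\otimes v^{\otimes(r-1)})$, a positive multiple of $Az$. Its coordinates are $F_i=\Theta_i[x,v,\dots,v]$ for symmetric tensors $\Theta_i$. Regard $F$ as a polynomial in $(v,g,x^\circ)$. Put
$$\Theta=\sum_{i\le s}\Theta_i[e_i,\cdot,\dots,\cdot],\qquad p=\Theta[v,\dots,v].$$
Direct differentiation gives
$$\operatorname{div}_gF_S=\bar ap,\qquad\operatorname{div}_vF_S=arp+(r-1)\,\Theta[\bar ag+x^\circ,v,\dots,v].\tag{10}$$
Given $v$, the first divergence is constant, and the second is a possibly degenerate Gaussian with mean $arp$.

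If $F_S$ is identically zero, then $\angle(F_S,x_S)=\pi/2$, and the estimates of this angle below hold trivially. Otherwise, Gaussian integration by parts and the degree bound give
$$\mathbb E(\langle F_S,v\rangle-\operatorname{div}_vF_S)^2\le\mathbb E|F_S|^2+\mathbb E|\nabla_vF_S|^2\le(r+1)\,\mathbb E|F_S|^2,$$
and likewise for $g$. The Carbery–Wright inequality [18], applied to the polynomial $|F_S|^2$ of degree $2r$, gives
$$\Pr(|F_S|^2\le\theta\,\mathbb E|F_S|^2)\le Cr\,\theta^{1/2r}\qquad(\theta>0).$$

Below, $o(1)$ tends to zero in probability as $s\to\infty$ with $r$ fixed, uniformly in $d$ and $A$. Define
$$X=\frac{\operatorname{div}_vF_S}{\sqrt s\,|F_S|},\qquad Y=\frac{\operatorname{div}_gF_S}{\sqrt s\,|F_S|}.$$
The last two estimates show that the inner products of $F_S/|F_S|$ with $v/\sqrt s$ and $g/\sqrt s$ are $X+o(1)$ and $Y+o(1)$. These two vectors are asymptotically orthonormal, so
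$$X^2+Y^2\le1+o(1),\qquad\cos\angle(F_S,x_S)=aX+\bar aY+o(1).\tag{11}$$

**Part 1.** Take $r=3$, $a=\bar a=1/\sqrt2$ and $s=\lfloor\sqrt{N/d}\rfloor$. Then $D\le N$, and the probes above have norm at most $t\sqrt N$. Since $N\ge Cd$, we may assume that $s$ exceeds any given absolute constant.

By (10), $|X|\ge3|Y|$ with probability at least $1/2$. On that event, $(X+Y)^2/2\le\frac45(X^2+Y^2)$. By (11), $\sin\angle(F_S,x_S)\ge0.4$ with probability at least $0.4$.

Projection does not increase the distance from $x$ to the span of $F$. Hence
$$\sin\angle(F,x)\ge\frac{|x_S|}{|x|}\sin\angle(F_S,x_S).$$
Also $|x_S|/|x|\ge\frac12\sqrt{s/d}$ with probability at least $0.9$. Therefore $\Delta(A)\ge0.06\sqrt{s/d}\ge c\,(N/d^3)^{1/4}$ for every $A$.

**Part 2.** Take $s=d$ and $a=r^{-1/3}$. A Gaussian $W$ of any variance satisfies $\Pr(|W|<a|\mathbb EW|)\le Ca$. By (10), except with probability $Ca$,
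$$|X|\ge a^2r\,|Y|=|Y|/a.$$
On this event, (11) gives $|\cos\angle(F,x)|\le2a+o(1)$. Hence $\mathbb E|\cos\angle(F,x)|\le Cr^{-1/3}$ for $d\ge d_0(r)$ and every $A$. The claim follows from $\theta\ge\frac\pi2(1-|\cos\theta|)$ on $[0,\pi]$. ∎

### B.2 A collapsed reference (Proposition 2)

Let $x'$ be an independent copy of $x$, and put $z=(2x+x')/(3\sqrt d)$. The unit probe with coordinates $\operatorname{sgn}(w_k)/\sqrt d$ has margin at least $1/(3\sqrt d)$ whenever $w$ has no zero coordinate.

Fix $A$ and $k\ne l$. Put $p_\pm=A(2e_k\pm e_l)$ and $q_\pm=A(2e_l\pm e_k)$. Suppose that both $p_\pm$ are within angle $\theta<\pi/2$ of $e_k$, and both $q_\pm$ are within angle $\theta$ of $e_l$. The $k$-th coordinate of the identity $p_++p_-=2(q_+-q_-)$ gives
$$(|p_+|+|p_-|)\cos\theta\le2(|q_+|+|q_-|)\sin\theta.$$
The same inequality holds with $p$ and $q$ exchanged, so $\tan\theta\ge1/2$.

Thus, among the eight equally likely values of $z$ supported on $\{k,l\}$, at least one has $\angle(Az,x)\ge\arctan(1/2)$. Since $z$ has two nonzero coordinates with probability $1-1/d$, we get $\Delta(A)\ge\frac18(1-1/d)\arctan(1/2)$. ∎
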